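# A Short Proof That Loading Neural Networks Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Judd proved that fitting a fixed feed-forward network to a list of examples is *NP*-complete, even for networks of depth 2 and fan-in 3, with two input bits and three examples. We prove his theorem, with all six of its conditions holding at once, by a reduction whose network contains no gadgets. The network is the variable–clause incidence graph of a formula in which every clause has a single sign, and each direction of the proof examines one node at a time.

## 1 Introduction

The loading problem asks for a function at each node of a given network such that the network reproduces some given stimulus/response pairs. The main theorem of Judd's paper [Jud88, Theorem 1] says that this is *NP*-complete under severe restrictions on both the network and the data. It stays hard even if AND and OR gates are known to suffice and the loader may use any Boolean functions it likes.

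Our proof rests on one observation. Suppose a node must emit 0 when all its inputs are 0, and 1 when all its inputs are 1. Then *it can be made to emit a bit c exactly when one of its inputs equals c*, and AND (for $c=0$) or OR (for $c=1$) will make it do so. Such a node is therefore already a clause, one whose literals all have the same sign. Clauses of this kind are enough to make satisfiability *NP*-complete, so the network never has to simulate negation.

The only hardness result we assume is the *NP*-completeness of 3SAT, the satisfiability problem for conjunctions of clauses with three distinct literals each [Coo71, GJ79].

## 2 Relationship to Earlier Work

The theorem is stated without proof in [Jud88]. The closest earlier proof, and the simplest we know of, is Judd's reduction from 3SAT [Jud90, Chapter 4], which we describe from memory. It represents each variable by a gadget of four nodes and eight edges. Two of the nodes stand for the two literals, and the other two force these to take opposite values. The proof configures this gadget, shows that no choice of node functions can defeat it, and then treats the clauses.

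We keep Judd's frame: two input posts, the stimuli 00, 01 and 11, every node an output, and a truth assignment read from the response to 01. The idea of exposing a false clause by comparing 01 with 00 is also his. What we add is to let clause nodes use 00 and 11 symmetrically, so that one argument covers clauses of both signs. A variable then becomes a single node. The paired literal nodes, the auxiliary nodes and the proof that they enforce negation all disappear.

The price is that the formula must first be put into single-sign form. A rule of Gold [Gol78] (see also [DD16]) does this, and we prove it in two sentences below. Gold introduced it for another problem of fitting data, the identification of automata.

Hardness is also known for networks with very few nodes [BR88, LV91] and for deep regular networks [Sim94]. Those results need unbounded fan-in or unbounded depth, so they do not give the theorem proved here.

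## 3 The Loading Model

The definitions follow [Jud88].

### 3.1 Tasks

An *item* consists of a *stimulus* in $\{0,1\}^s$ and a *response* in $\{0,1,*\}^r$, where $*$ leaves a bit unspecified. A *task* is a set of items with distinct stimuli. It is *monotonic* if the unspecified bits can be filled in so that the response is a nondecreasing function of the stimulus in the coordinatewise order.

### 3.2 Architectures

An *architecture* is a directed acyclic graph. Its $s$ sources are the *input posts*, and its other vertices are the *nodes*. Any $r$ of the nodes may be designated as *outputs*. The *fan-in* is the largest number of edges entering a node, and the *depth* is the largest number of nodes on a directed path.

### 3.3 Node Functions

Fix a set $\mathcal F$ of Boolean functions that includes AND and OR of each arity. Examples are the linear threshold functions and the set of all Boolean functions. A *configuration* gives each node a function from $\mathcal F$, which the node applies to the values of its predecessors. The configuration *performs* an item if, when the stimulus is placed on the input posts, the outputs match every specified bit of the response.

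### 3.4 The Computational Problem

*Loading* is the following problem.

**Instance:** An architecture $A$ and a task $T$.

**Question:** Does some configuration of $A$ perform every item of $T$?

The search version asks for such a configuration. When a solution is promised to exist, as in the fifth condition below, the assertion is that finding one is *NP*-hard.

## 4 The Complexity Result

**Theorem 1 (Judd)** *Loading is NP-complete. It remains so when all of the following hold together:*

- *the architecture has depth at most 2 and fan-in at most 3;*
- *the task is monotonic;*
- *stimuli have two bits;*
- *the task has at most three items;*
- *some configuration of AND and OR gates is promised to perform the task, while the loader may use arbitrary Boolean functions;*
- *the loader need only perform 67% of the items.*

**Definition** A clause has *sign* 1 if none of its variables is negated, and *sign* 0 if all of them are. Thus a clause of sign $c$ is true exactly when one of its variables equals $c$.

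**Proof of Theorem 1.** Take an instance of 3SAT and apply Gold's rule. Write each clause that has no sign as $P\vee N$, with $P$ its unnegated part and $N$ its negated part, and replace it by $P\vee u$ and $N\vee\neg u$ for a new variable $u$. Each new clause has a sign and at most three literals, and some value of $u$ makes both true exactly when $P\vee N$ is true. Call the resulting equisatisfiable formula $\Phi$.

The architecture has two input posts, one node for each variable of $\Phi$, and one node for each clause. A variable node reads both input posts. A clause node reads the nodes of its variables. Every node is an output, and the task is:

| stimulus | response at each variable | response at each clause of sign $c$ |
|:---:|:---:|:---:|
| 00 | 0 | 0 |
| 01 | $*$ | $c$ |
| 11 | 1 | 1 |

This instance can be built in polynomial time. It has depth 2, fan-in at most 3, two stimulus bits and three items, and it is monotonic however the stars are filled in. We claim that the following are equivalent:

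(a) $\Phi$ is satisfiable.

(b) Some configuration of AND and OR gates performs all three items.

(c) Some configuration of arbitrary Boolean functions performs at least 67% of the items.

*(a) implies (b).* Label each variable node with its value in a satisfying assignment, and each clause node with its sign. Put AND at the nodes labelled 0 and OR at those labelled 1, so that a node emits its label whenever one of its inputs carries that label. Under 00 every node emits 0, and under 11 every node emits 1. Under 01 each variable node receives both bits, so it emits its label. Each clause is satisfied, so its node receives its label and emits it too.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Since $2/3<0.67$, all three items are performed. Give each variable the value that its node emits under 01. Suppose a clause of sign $c$ is false, so that all its variables have the value $d=1-c$. Then its node receives the same inputs under 01 as under the stimulus $dd$. But it emits $c$ in the first case and $d$ in the second, a contradiction.

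This proves the claim. Loadability over $\mathcal F$, whether of all the items or of 67% of them, follows from (b) and implies (c). It is therefore equivalent to (a), and so is *NP*-hard. It is in *NP* because a configuration of fan-in at most 3 is a list of truth tables from a fixed finite set, which can be guessed and evaluated.

Finally, suppose a loader succeeds in polynomial time whenever the AND/OR promise holds. Run it on our instance for that much time, and check whether it has returned a configuration as in (c). If $\Phi$ is satisfiable, the promise holds by (b) and the check succeeds. Otherwise no such configuration exists and the check fails. So this loader decides 3SAT in polynomial time. □

**Remark** For the usual sets $\mathcal F$, membership in *NP* does not need bounded fan-in. Guess the value of every node on every stimulus in the task, compare with the responses, and check that some function in $\mathcal F$ fits the guesses at each node. For arbitrary Boolean functions, the check is that equal inputs give equal outputs. For threshold functions it is a linear program.

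## 5 Conclusions

Two of the three items require every node to agree with its inputs when they are unanimous. The third item then asks each clause node for a bit that one of its variables must supply. Loading this network is thus a restatement of satisfiability for single-sign clauses.

This also explains why richer node functions do not help. No function can distinguish two identical input vectors, and in these instances AND and OR meet every demand that is not ruled out for that reason.
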